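# An Integral Test for the Length of Safe Periodic Control Sequences in Positive Monotone Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a positive monotone system responds strictly to its disturbance and can be kept in a bounded lower-set. Once the disturbance bound is lowered by a margin $\varepsilon$, it can be kept there by repeating a finite control sequence, called an s-sequence. Sadraddini and Belta bounded the least length $T(\varepsilon)$ of an s-sequence by $O(\varepsilon^{-n})$ in dimension $n$. We determine how fast $T$ can grow for a fixed system with $n\ge2$ and an unrestricted control set. The function $T^{1/(n-1)}$ is always integrable. Conversely, every unbounded nonincreasing function $g\ge1$ that passes this test is realized, up to constant factors in its value and argument, by a continuous system with a compact infinite control set. Thus the growth rate $(\varepsilon\ln^\beta(1/\varepsilon))^{-(n-1)}$ occurs if and only if $\beta>1$. For every $\beta>2$, we also construct a Lipschitz system with only two modes for which $T$ grows at least this fast.

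## I. Introduction

Safety must hold forever, while a computation can inspect only finitely many time steps. For positive monotone systems whose safe set is a lower-set, Sadraddini and Belta [1] close this gap with *s-sequences*. These are finite control sequences that, under the largest disturbance, keep the state safe and return it below its initial value. Repeating an s-sequence is a safe policy that needs no measurements.

They also show that s-sequences are almost necessary. Suppose that the safe set is bounded, the dynamics are strictly monotone in the disturbance, and some safe policy exists. Then lowering the disturbance bound by $\varepsilon$ produces an s-sequence of length $O(\varepsilon^{-n})$ [1, Lemma 3]. The proof counts grid cells, and its authors note that the bound may be very conservative.

We determine how far it can be improved. Let $T(\varepsilon)$ be the least length of an s-sequence at margin $\varepsilon$. Under the same assumptions, and for $n\ge2$, we prove

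$$\int_0^{\bar\varepsilon}T(\varepsilon)^{1/(n-1)}\,d\varepsilon\le C_n\frac L\alpha. \tag{1}$$

Here $\bar\varepsilon$ is the largest possible margin, the safe set lies in $[0,L]^n$, and $\alpha$ is the constant of strict monotonicity. In particular, $T(\varepsilon)=o(\varepsilon^{-(n-1)})$ for each system. When the control set is unrestricted, as it is in [1], we show that integrability is the only constraint on the growth rate of $T$. A two-mode system comes within a power of a logarithm of this limit.

The passage from $n$ to $n-1$ is the easy part, since only maximal states matter. The substance of (1) is that different margins compete for room in the safe set. Forcing length $T$ at margin $\varepsilon$ uses up a width of order $\alpha\varepsilon T^{1/(n-1)}$, and these widths add over dyadic margins.

The method of [1] was extended to temporal logic in [2] and to further classes of monotone systems in [3]. Recent work develops trajectory-based certificates [4] and fast invariant set computation [5]. We know of no published improvement of the length bound under the assumptions of [1].

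The problem is also related to chain recurrence. Richeson and Wiseman [6] bound the lengths of closed pseudo-orbits by covering numbers, one scale at a time. They also discuss adding machines, on which our examples are built. Our upper bound borrows a counting idea of Bressaud and Quas [7], the use of entropy increments in [8], and the correlated rounding of Kleinberg and Tardos [9].

Sections II and III fix the notation and the problem. Section IV proves an integral inequality for pseudo-orbits, and Section V deduces (1). Section VI gives the two constructions.

## II. Preliminaries

Coordinates are written $x^{(i)}$. The relations $\preceq$ and $\prec$ mean $\le$ and $<$ in every coordinate. Minima, maxima and infima of vectors are coordinatewise. The all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the maximum norm. Put $\mathcal R(a)=\{x:0\preceq x\preceq a\}$. A set $\mathcal S\subseteq\mathbb R^n_+$ is a *lower-set* if it contains $\mathcal R(x)$ whenever it contains $x$.

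Mutual information $I$ and relative entropy $\mathrm{KL}$ use natural logarithms. We use the data processing inequality and the following standard facts.

- *Pinsker's inequality* [10]: $\|p-p'\|_1\le\sqrt{2\,\mathrm{KL}(p\|p')}$.
- *Kraft's theorem* [10]: if positive integers $l_1,l_2,\dots$ satisfy $\sum 2^{-l_i}\le1$, they are the word lengths of a binary prefix-free code.
- *The Brunn–Minkowski inequality* [11]: for nonempty compact $A\subset\mathbb R^d$ and $h>0$, we have $\operatorname{vol}(A+[0,h]^d)^{1/d}\ge\operatorname{vol}(A)^{1/d}+h$.

## III. Problem Statement and Approach

### A. Motivation: Searching for s-sequences

The procedure of [1] solves a feasibility problem for $T=1,2,\dots$ and stops at the first success. Suppose that the actual disturbance bound lies $\varepsilon$ below one that some policy can tolerate. Then the search stops at horizon $T(\varepsilon)$. This function therefore describes the cost of operating a given system close to its limit.

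### B. Problem Formulation

Consider

$$x^+=f(x,w,u),\qquad x\in\mathbb R^n_+,\quad w\in\mathcal R(w^*),\quad u\in\mathcal U,$$

where $w^*\succ0$, the set $\mathcal U$ is arbitrary, and $f$ takes values in $\mathbb R_+^n$. The system is *cooperative*: for each $u$, the map $f$ preserves $\preceq$ in $(x,w)$. Continuity is not assumed. Throughout, $n\ge2$ and

$$d=n-1,\qquad \bar\varepsilon=\min_i (w^*)^{(i)},\qquad f_\varepsilon(x,u)=f(x,w^*-\varepsilon\mathbf 1,u)\quad(0\le\varepsilon\le\bar\varepsilon).$$

The hypotheses are those of [1, Sec. VI].

**Assumption 1.** The safe set $\mathcal S$ is a lower-set contained in $[0,L]^n$.

**Assumption 2.** There is $\alpha>0$ such that $w+\varepsilon\mathbf 1\preceq w'$, with $\varepsilon>0$, implies $f(x,w,u)+\alpha\varepsilon\mathbf 1\preceq f(x,w',u)$.

**Assumption 3.** Some infinite trajectory of $f_0$ stays in $\mathcal S$.

By monotonicity, Assumption 3 holds exactly when some policy is safe, from some initial state, against all disturbances in $\mathcal R(w^*)$.

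**Definition 1** [1]. Controls $u_0,\dots,u_{T-1}$ form an *s-sequence at margin $\varepsilon$* if some trajectory $x_{t+1}=f_\varepsilon(x_t,u_t)$ has $x_0,\dots,x_{T-1}\in\mathcal S$ and $x_T\preceq x_0$. The least such $T\ge1$ is $T(\varepsilon)$.

**Proposition 1.** *An s-sequence of length $T$ exists at margin $\varepsilon$ if and only if there are $T$-periodic sequences $(x_t)$ and $(u_t)$ with*

$$x_t\in\mathcal S,\qquad f_\varepsilon(x_t,u_t)\preceq x_{t+1}\qquad\text{for all }t. \tag{2}$$

*Proof.* Given an s-sequence, repeat its first $T$ states and controls. Conversely, given (2), the trajectory from $x_0$ stays below $(x_t)$. It is therefore safe, and it ends below $x_T=x_0$. ∎

In particular, $T(\varepsilon)$ is nonincreasing.

**Problem 1.** For which nonincreasing functions $g$ is there a system satisfying Assumptions 1–3 with $T(\varepsilon)\ge g(\varepsilon)$ for all small $\varepsilon$?

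We will reduce a safe trajectory to a cyclic list of points in dimension $d$. A margin permits small jumps between these points. We show that if the jumps create no short cycle, most points lie in small separated clusters. A volume argument then limits how much separation is possible over all scales together.

## IV. Short Cycles of Pseudo-Orbits

Let $V=\mathbb Z/N\mathbb Z$, and fix points $y_i\in[0,1]^d$ for $i\in V$. For $\delta>0$, the directed graph $D_\delta$ on $V$ has an arc $i\to j$ when $\|y_{i+1}-y_j\|\le\delta$. In particular, $i\to i+1$ is always an arc. Let $\tau(\delta)\ge1$ be the least length of a closed walk in $D_\delta$.

If $h\ge1$ and $\|y_{i+h}-y_i\|\le\delta$, then $i\to i+1\to\dots\to i+h-1\to i$ is a closed walk. Thus

$$\|y_{i+h}-y_i\|\le\delta\ \Longrightarrow\ \tau(\delta)\le h. \tag{3}$$

The first lemma says that a random walk cannot spread widely when all cycles are long. It is a tail version of the entropy bound in [7] and rests on the same observation: a short walk is determined by its set of vertices.

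**Lemma 1.** *Let $X$ and $X'$ each be uniform on $V$. Suppose that, almost surely, $D_\delta$ has a walk from $X$ to $X'$ of length between $1$ and $m$. Put $P(i,j)=\Pr[X'=j\mid X=i]$ and $\tau=\tau(\delta)$. Then, for all $\theta>0$,*

$$\Pr[P(X,X')\le\theta]\le5\sqrt{mN\theta/\tau},\qquad I(X;X')\ge\ln\frac{\tau}{200m}.$$

*Proof.* Put $\ell=\lceil\tau/(2m)\rceil$, so that $2(\ell-1)m<\tau$. Let $Z_0,\dots,Z_\ell$ be the Markov chain with kernel $P$ and uniform start. It is stationary.

In an outcome of positive probability, $Z_1,\dots,Z_\ell$ are distinct. Moreover, two vertices cannot occur among them in opposite orders in two such outcomes. Either failure would give a closed walk of length at most $2(\ell-1)m$.

Call step $s$ *light* if $P(Z_{s-1},Z_s)\le\theta$, and let $\nu$ count the light steps. Fix $1\le s_1<\dots<s_k\le\ell$. The tuple $(Z_{s_1},\dots,Z_{s_k})$ is determined by its set of entries, so it has at most $\binom Nk$ possible values. By the Markov property, the probability that it takes a given value with all $k$ steps light is at most $\theta^k$. Hence

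$$\mathbb E\,2^\nu=\sum_k\mathbb E\binom\nu k\le\sum_k\binom\ell k\binom Nk\theta^k\le\sum_k\frac{(\ell N\theta)^k}{(k!)^2}\le\exp\big(2\sqrt{\ell N\theta}\big).$$

Jensen's inequality and stationarity give

$$\ell\,\Pr[P(X,X')\le\theta]\,\ln2\le2\sqrt{\ell N\theta}.$$

This proves the first claim, since $\ell\ge\tau/(2m)$.

It follows that $\zeta=\ln\frac{\tau}{25mN\,P(X,X')}$ satisfies $\Pr[\zeta\ge a]\le\exp(-a/2)$, and so $\mathbb E\zeta\le2$. Therefore

$$I(X;X')=\mathbb E\ln\big(NP(X,X')\big)\ge\ln\frac{\tau}{25m}-2\ge\ln\frac\tau{200m}.\qquad∎$$

The next lemma is the main step. Its hypothesis excludes very short cycles at a coarser scale. Put $c_0=50\cdot24^4$.

**Lemma 2.** *Let $0<\delta\le1$, and let $M\ge1$ be an integer with $\tau(M\delta)\ge M$. Put*

$$\tau=\tau(\delta),\qquad b=\delta\tau^{1/d},\qquad\kappa=\frac1M\ln\big(400M(4/b)^d\big).$$

*There are a set $E\subseteq V$ and a partition of $V$ into classes such that:*

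*(a) $|E|/N\le d/M+2^{d+1}\sqrt{2\kappa}$;*

*(b) if $i,j\notin E$ and $\|y_i-y_j\|\le\delta/2$, then $i$ and $j$ are in the same class;*

*(c) at least $N/2$ indices lie in classes of size at most $c_0N/\tau$.*

*Proof.* We run a random walk and group the indices according to where the walk is likely to have come from.

*Step 1: nearby points have similar pasts.* A *window* is a cube $\frac\delta2z+[0,\delta)^d$ with $z\in\mathbb Z^d$. Each point lies in exactly $2^d$ windows, and two points at distance at most $\delta/2$ share a window. At most $(4/\delta)^d$ windows meet $[0,1]^d$.

Let $X_0$ be uniform on $V$. Given $X_s$, choose $W_s$ uniformly among the windows containing $y_{X_s+1}$. Then choose $X_{s+1}$ uniformly in $\{j:y_j\in W_s\}$. Each $X_s$ is uniform, and each transition follows an arc of $D_\delta$.

Put $I_s=I(X_0;X_s)$. Data processing gives $I_1\le I(X_0;W_0)\le d\ln(4/\delta)$. Lemma 1 gives $I_{M+1}\ge\ln(\tau/(400M))$. So $I_s-I_{s+1}\le\kappa$ for some $s\in\{1,\dots,M\}$.

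Fix this $s$, and put $J=X_s+1$ and $W=W_s$. Let $p_j$ be the law of $X_0$ given $J=j$, and let $p_W$ be its law given $W$. Since $X_0,J,W,X_{s+1}$ is a Markov chain,

$$\mathbb E\,\mathrm{KL}(p_J\|p_W)=I(X_0;J)-I(X_0;W)\le I_s-I_{s+1}\le\kappa.$$

By the inequalities of Pinsker and Jensen,

$$\frac1N\sum_j\sum_{W\ni y_j}\|p_j-p_W\|_1\le2^d\sqrt{2\kappa}. \tag{4}$$

*Step 2: the walk is concentrated within each coarse box.* Partition $\mathbb R^d$ into a grid of boxes of side $M\delta$. Let $E_1$ be the set of $j$ for which $y_j$ is within $\delta/2$ of a wall. By averaging over translations, we can place the grid so that $|E_1|\le dN/M$. Let $Q(j)$ be the box containing $y_j$, and put

$$\pi=\frac{p_J(X_0)}{\sum_{j:\,Q(j)=Q(J)}p_j(X_0)}.$$

This is the conditional probability of the observed value of $J$, given $X_0$ and $Q(J)$.

Let $\omega$ be independent and uniform on $\{0,\dots,M-1\}$, and put $J'=J+\omega$. Then $J'$ is uniform and is reached from $X_0$ by a walk of length $s+1+\omega\le2M$. Put $P(a,j)=\Pr[J'=j\mid X_0=a]$.

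By (3) and the hypothesis $\tau(M\delta)\ge M$, we have $Q(j)\ne Q(j+h)$ for $0<h<M$. Thus $Q(J)$ and $J'$ determine $J$ and $\omega$. The conditional probability of the observed value of $J'$, given $X_0$ and $Q(J)$, is therefore $\pi/M$.

Put $\eta=1/24$. Since each row of $P$ sums to one, conditioning on $X_0$ and $Q(J)$ gives

$$\Pr[\pi/M\le\eta P(X_0,J')]\le\eta.$$

Lemma 1 with $m=2M$ gives

$$\Pr\Big[P(X_0,J')\le\frac{\eta^2\tau}{50MN}\Big]\le\eta.$$

Together these yield a bound in which $M$ cancels:

$$\Pr\Big[\pi\le\frac{\eta^3\tau}{50N}\Big]\le2\eta. \tag{5}$$

*Step 3: rounding.* Draw a sequence of independent uniform points of $V\times(0,1)$. For a probability vector $p$ on $V$, let $\lambda(p)$ be the first of these points in the region $\{(a,h):h<p(a)\}$. It is uniform on that region. Considering the first point in the union of two such regions shows that

$$\Pr[\lambda(p)\ne\lambda(p')]\le\|p-p'\|_1.$$

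Put $i$ and $j$ in the same class when $Q(i)=Q(j)$ and $\lambda(p_i)=\lambda(p_j)$. Let $E_2$ be the set of $j$ such that $\lambda(p_j)\ne\lambda(p_W)$ for some window $W\ni y_j$. Then (b) holds with $E=E_1\cup E_2$. By (4) and Markov's inequality, (a) fails with probability at most $1/2$.

Now choose $j$ uniformly and write $\lambda(p_j)=(a,Up_j(a))$. The pair $(a,j)$ has the law of $(X_0,J)$, and $U$ is independent of it and uniform on $(0,1)$. Every $i$ in the class of $j$ satisfies $Q(i)=Q(j)$ and $p_i(a)>Up_j(a)$. The class therefore has size at most $1/(U\pi)$, with $\pi$ evaluated at $(a,j)$.

By (5), this size exceeds $50N/(\eta^4\tau)=c_0N/\tau$ with probability at most $3\eta=1/8$. By Markov's inequality, (c) fails with probability at most $1/4$. Some outcome thus satisfies (a), (b) and (c). ∎

Separation uses up volume. We measure this by growing and merging cubes, in the spirit of the ball construction of Sandier and Jerrard [12].

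**Lemma 3.** *Let $\emptyset\ne V'\subseteq V$. Join $i,j\in V'$ when $\|y_i-y_j\|\le r$, and let $N_r(j)$ be the size of the connected component of $j$. Then*

$$\int_0^1\frac1N\sum_{j\in V'}\Big(\frac N{N_r(j)}\Big)^{1/d}dr\le2.$$

*Proof.* Let $v_r(C)$ be the volume of $\bigcup_{j\in C}(y_j+[0,r]^d)$. Summing over the components $C$ at scale $r$, put

$$\Phi(r)=\sum_C(|C|/N)^{1-1/d}\,v_r(C)^{1/d}.$$

The components change at finitely many values of $r$. Between these values, Brunn–Minkowski shows that $\Phi$ grows at rate at least $\sum_C(|C|/N)^{1-1/d}$, which is the integrand.

When components merge, their volumes add, because their unions of cubes were disjoint at all smaller scales and $v_r$ is continuous in $r$. By Hölder's inequality, $\Phi$ does not decrease at a merge. At $r=1$ there is one component, and $\Phi(1)\le2$. ∎

**Theorem 1.** *There is a constant $B_d$, depending only on $d$, such that every cyclic list in $[0,1]^d$ satisfies*

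$$\int_0^1\tau(\delta)^{1/d}\,d\delta\le B_d.$$

*Proof.* For $k\ge1$, put $\delta_k=2^{-k}$ and $b_k=\delta_k\tau(\delta_k)^{1/d}$. The integral is at most $\sum_kb_k$. Covering $[0,1]^d$ by $2^{dk}$ cubes of side $\delta_k$ and applying the pigeonhole principle and (3) gives $b_k\le1$.

Put $B=32c_0^{1/d}$. Say that $k$ has *type* $a\in\{0,1,\dots\}$ if $2^{-a-1}<b_k\le2^{-a}$. In that case put $M_k=2^{h_0+3a}$, where the integer $h_0\ge1$ is chosen as follows. For $\delta=\delta_k$ and $M=M_k$, the bound in Lemma 2(a), divided by $b_k$, is at most

$$2d\,2^{-h_0}+2^{d+2}\sqrt{2^{1-h_0-a}\big(6+h_0+3a+d(a+3)\big)}.$$

This tends to zero as $h_0\to\infty$, uniformly in $a$. Fix $h_0=h_0(d)$ so that it is at most $1/(4B+4)$. Call $k$ *regular* if $\tau(M_k\delta_k)\ge M_k$.

*Regular scales.* Suppose that their $b_k$ sum to more than $B$. Since $b_k\le1$, some finite set $\mathcal K$ of regular scales has

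$$B<\sum_{k\in\mathcal K}b_k\le B+1.$$

Apply Lemma 2 at each $k\in\mathcal K$, and let $V'$ be what remains of $V$ after all the sets $E$ are removed. At most $N/4$ indices are removed.

For $k\in\mathcal K$ and $r\in(\delta_k/4,\delta_k/2]$, each component of $V'$ lies in one class of the partition at scale $k$. Hence at least $N/4$ indices $j\in V'$ have $N_r(j)\le c_0N/\tau(\delta_k)$. These intervals of $r$ are disjoint, so Lemma 3 gives

$$2\ge\sum_{k\in\mathcal K}\frac{\delta_k}{16}\Big(\frac{\tau(\delta_k)}{c_0}\Big)^{1/d}=\frac2B\sum_{k\in\mathcal K}b_k.$$

This is a contradiction. The regular scales therefore contribute at most $B$.

*Irregular scales.* Fix a type $a$ and put $h=h_0+3a$. Suppose that $k$ and $k'\ge k+h$ are both irregular of this type. Then $\tau(\delta_k)\le\tau(2^h\delta_{k'})<2^h$. Hence $2^{-h}<b_k<2^{h-k}$, and so $k<2h$.

Thus the irregular scales of type $a$ with $k\ge2h$ lie among $h$ consecutive integers, and there are at most $3h$ irregular scales of this type in all. Their total contribution over all types is at most

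$$\sum_{a\ge0}3(h_0+3a)2^{-a}=6h_0+18.\qquad∎$$

**Remark 1.** Let $G$ be any self-map of a nonempty subset of $[0,1]^d$, continuous or not. Let $\tau_G(\delta)$ be the least period of a sequence with $\|G(y_t)-y_{t+1}\|\le\delta$. Taking such a sequence with error $\eta$ as the cyclic list gives $\tau_G(\delta+\eta)\le\tau(\delta)$. Letting $\eta\to0$ shows that Theorem 1 also holds for $\tau_G$.

## V. Necessity of the Integral Condition

We now return to the control problem.

**Theorem 2.** *Every cooperative system of dimension $n\ge2$ that satisfies Assumptions 1–3 obeys (1), with $C_n=4B_{n-1}$.*

*Proof.* Let $x_{t+1}=f_0(x_t,u_t)$ be a trajectory in $\mathcal S$. Since $0\preceq f_{\bar\varepsilon}(x_0,u_0)\preceq x_1-\alpha\bar\varepsilon\mathbf 1$, we have $\alpha\bar\varepsilon\le L$.

Fix $\eta\in(0,\alpha\bar\varepsilon)$, and let $\hat x_t$ be $x_t$ rounded down to $\eta\mathbb Z^n$. Let $Z$ be the set of maximal elements of the finite set $\{\hat x_t\}$. For each $z\in Z$, choose a time $t(z)$ with $\hat x_{t(z)}=z$, and a successor in $Z$ lying above $\hat x_{t(z)+1}$.

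The successor map has a cycle $(z_i)_{i\in\mathbb Z/N\mathbb Z}$. Put $\xi_i=x_{t(z_i)}\in\mathcal S$ and $v_i=u_{t(z_i)}$. By Assumption 2,

$$z_i\preceq\xi_i,\qquad f_\varepsilon(\xi_i,v_i)\preceq z_{i+1}-(\alpha\varepsilon-\eta)\mathbf 1. \tag{6}$$

Define $y_i\in[0,1]^d$ by $y_i^{(l)}=(z_i^{(l)}-z_i^{(n)}+L)/(2L)$. Any two coordinates of $z_i-z_j$ differ by at most $4L\|y_i-y_j\|$. By maximality, this vector has a nonnegative coordinate and a nonpositive one. Hence

$$\|z_i-z_j\|\le4L\|y_i-y_j\|.$$

For $\varepsilon>\eta/\alpha$, put $\delta=(\alpha\varepsilon-\eta)/(4L)\le1$. If $i\to j$ is an arc of $D_\delta$, then $\|z_{i+1}-z_j\|\le\alpha\varepsilon-\eta$. By (6), $f_\varepsilon(\xi_i,v_i)\preceq z_j\preceq\xi_j$. Every closed walk thus gives a solution of (2), so $T(\varepsilon)\le\tau(\delta)$. Theorem 1 yields

$$\int_{\eta/\alpha}^{\bar\varepsilon}T(\varepsilon)^{1/d}\,d\varepsilon\le\frac{4L}\alpha B_d.$$

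Let $\eta\to0$. ∎

**Corollary 1.** *For every such system,*

$$\lim_{\varepsilon\to0}\varepsilon^{n-1}T(\varepsilon)=0,\qquad\liminf_{\varepsilon\to0}\big(\varepsilon\ln(1/\varepsilon)\big)^{n-1}T(\varepsilon)=0.$$

*Proof.* Since $T$ is nonincreasing, $\varepsilon T(\varepsilon)^{1/d}\le\int_0^\varepsilon T^{1/d}\to0$. The second claim holds because $1/(\varepsilon\ln(1/\varepsilon))$ is not integrable at $0$. ∎

**Remark 2.** For planar systems, (1) is a bound on the mean horizon. If the margin is uniform on $(0,\bar\varepsilon]$, the search of [1] stops at an expected horizon of at most $C_2L/(\alpha\bar\varepsilon)$.

## VI. Case Studies

We give two constructions. The first shows that the integral condition is sufficient, and the second uses only two controls. Both have the form

$$f(x,w,u)=\psi_u(x)+w-w^* \tag{7}$$

with $\psi_u$ order preserving. They are therefore cooperative and satisfy Assumption 2 with $\alpha=1$. We describe them on a shifted orthant $\{x\succeq-R\mathbf 1\}$; translation by $R\mathbf 1$ makes them positive.

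Both store a counter in a Cantor set. Let $\ell_0,\ell_1,\dots$ be positive numbers whose *gaps* $\gamma_k=\ell_{k-1}-2\ell_k$ are positive and nonincreasing. Put

$$K=\Big\{\sum_{k\ge1}(\ell_{k-1}-\ell_k)a_k:\ a_k\in\{0,1\}^d\Big\}\subseteq[0,\ell_0]^d.$$

Fixing the *digits* $a_1,\dots,a_k$ defines a *$k$-cell*. Its *corner* is the point whose remaining digits vanish. Read each digit as a $d$-bit integer, and each point as the 2-adic integer $\sum_ka_k2^{d(k-1)}$. Let $F:K\to K$ add one, with carries. Telescoping the sum and following the carry give two facts.

- **(K1)** A $k$-cell has diameter $\ell_k$. Distinct $k$-cells are at distance at least $\gamma_k$, and their corners are at distance at least $\ell_k$.
- **(K2)** $F$ permutes the $2^{dk}$ $k$-cells cyclically. It is a translation on each of them except the *last*, where $a_1=\dots=a_k=\mathbf 1$. In particular, if $(y_t)$ is $T$-periodic and $Fy_t,y_{t+1}$ always share a $k$-cell, then $T\ge2^{dk}$.

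We place $K$ in a hyperplane of the state space. Define

$$\iota(y)=\Big(y,\ \ell_0-\frac1d\sum_{i\le d}y^{(i)}\Big)\in[0,\ell_0]^n,\qquad\sigma(x)=d(\ell_0-x^{(n)})-\sum_{i\le d}x^{(i)}.$$

The function $\sigma$ measures depth below the hyperplane: $\sigma(\iota(y))=0$ and $\sigma(x-h\mathbf 1)=\sigma(x)+2dh$. If $x\preceq\iota(y)$, then $0\le y^{(i)}-x^{(i)}\le\sigma(x)$ for all $i\le d$. Hence

$$x\preceq\iota(y),\ \ x\preceq\iota(y')\quad\Longrightarrow\quad0\le\|y-y'\|\le\sigma(x). \tag{8}$$

Finally, define the *excess*

$$e(x,y)=\min\{h\ge0:x\preceq\iota(y)+h\mathbf 1\}.$$

It is nondecreasing and 1-Lipschitz in $x$.

### A. Case Study 1: A System with Prescribed Growth

**Theorem 3.** *Let $n\ge2$ and $\bar\varepsilon>0$. Let $g:(0,\bar\varepsilon]\to[1,\infty)$ be nonincreasing and unbounded, with*

$$H=\int_0^{\bar\varepsilon}g(\varepsilon)^{1/(n-1)}\,d\varepsilon<\infty.$$

*There is a continuous system (7) with a compact infinite control set that satisfies Assumptions 1–3, has $\mathcal S=[0,L]^n$ with $L\le10nH$, and has*

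$$g(\varepsilon)\le T(\varepsilon)\le2^{n-1}g(\varepsilon/3)\qquad(0<\varepsilon\le\bar\varepsilon).$$

*Proof.* For $k\ge1$, put

$$\varepsilon_k=\sup\{\varepsilon:g(\varepsilon)^{1/d}>2^{k-1}\}.$$

These numbers are positive and nonincreasing. Integration over the level sets of $g^{1/d}$ gives $\sum_k2^{k-2}\varepsilon_k\le H$. Take $\gamma_k=5d\varepsilon_k$ and $\ell_k=\sum_{j>k}2^{j-k-1}\gamma_j$, so that $\ell_0\le10dH$.

Let $\mathcal U=K\times K$. A control $(y,y')$ declares the present and the next value of the counter. Put $\rho(y,y')=3\varepsilon_k$ if $Fy$ and $y'$ first differ in digit $k$, and $\rho(y,y')=0$ if they are equal. This function is continuous because $\varepsilon_k\to0$. Define

$$\psi_{(y,y')}(x)=\iota(y')+\big(\rho(y,y')+2e(x,y)\big)\mathbf 1.$$

Take $w^*=\bar\varepsilon\mathbf 1$, $R=\bar\varepsilon$, and the safe set $\{-R\mathbf 1\preceq x\preceq\ell_0\mathbf 1\}$. Its side is at most $10nH$, since $\bar\varepsilon\le H$. The states $\iota(F^t0)$, with controls $(F^t0,F^{t+1}0)$, verify Assumption 3.

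Let $k(\varepsilon)$ be the least integer $k\ge0$ with $g(\varepsilon)\le2^{dk}$. For this $k$ we have $\varepsilon_{k+1}\le\varepsilon$, and also $\varepsilon\le\varepsilon_k$ if $k\ge1$.

*Lower bound.* We may assume that $k=k(\varepsilon)\ge1$. Take a $T$-periodic solution of (2) with controls $(y_t,y_t')$. Put

$$e_t=e(x_t,y_t),\qquad\rho_t=\rho(y_t,y_t'),\qquad h_t=e_{t+1}+\varepsilon-2e_t-\rho_t.$$

Since $x_{t+1}\preceq\iota(y_{t+1})+e_{t+1}\mathbf 1$, relation (2) gives

$$\iota(y_t')-h_t\mathbf 1\preceq\iota(y_{t+1}).$$

By (8), first $h_t\ge0$, and then $\|y_t'-y_{t+1}\|\le2dh_t$.

At a time where $e_t$ is largest, $h_t\ge0$ gives $e_t\le\varepsilon$. Hence $h_t+\rho_t\le2\varepsilon$ for every $t$. It follows that

$$\rho_t<3\varepsilon_k,\qquad\|y_t'-y_{t+1}\|\le4d\varepsilon<\gamma_k.$$

So $Fy_t$, $y_t'$ and $y_{t+1}$ share a $k$-cell. By (K2), $T\ge2^{dk}\ge g(\varepsilon)$.

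*Upper bound.* Put $k=k(\varepsilon/3)$, and let $y_t$ run through the corners of the $k$-cells in cyclic order. Then $\rho(y_t,y_{t+1})\le3\varepsilon_{k+1}\le\varepsilon$. Thus $x_t=\iota(y_t)$ and $u_t=(y_t,y_{t+1})$ solve (2), with period $2^{dk}\le2^dg(\varepsilon/3)$. ∎

Theorems 2 and 3 solve Problem 1: a nonincreasing $g\ge1$ is possible exactly when $g^{1/(n-1)}$ is integrable at $0$. For unbounded $g$ and $\alpha=1$, the integral also gives the least side $L$ that permits $T\ge g$ on all of $(0,\bar\varepsilon]$, up to a factor depending only on $n$.

### B. Case Study 2: A Two-Mode System

With finitely many controls, the input cannot declare the whole counter. We make it declare a few digits at each step, on a schedule kept by the counter itself.

Fix $p>1$ and take $\ell_k=2^{-k}(1+(k+1)^{1-p})$. Then $\ell_0=2$, the gaps decrease, and

$$2^{-k}\le\ell_k\le2^{1-k},\qquad\gamma_k\ge(p-1)2^{1-k}(k+1)^{-p}. \tag{9}$$

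Choose powers of two $P_i=O(i^p)$ with $\sum_{i\ge1}1/P_i\le1$. By Kraft's theorem, with codewords read as least significant bits, there are pairwise disjoint residue classes $\mathcal C_i\subset K$ modulo $P_i$.

Fix an integer $r$ with $2^r\ge576d^3$, and an integer $k_0$ to be chosen below. The *color* of $y\in K$ records:

- its first $k_0$ digits;
- the first digit $a_h\ne\mathbf 1$, together with the parity of $h$;
- the word $a_{i+1}\cdots a_{i+r}$, where $y\in\mathcal C_i$, but not the index $i$.

An undefined entry is recorded as a blank. There are finitely many nonempty color classes, $K_0,\dots,K_{q-1}$.

**Lemma 4.** *Let $y$ and $y'$ have the same color. Then:*

*(a) $\|Fy-Fy'\|\le4\|y-y'\|$;*

*(b) if $y,y'\in\mathcal C_i$ and $\|y-y'\|<2^{-i-1}$, they share an $(i+r)$-cell.*

*Proof.* (a) The point with all digits $\mathbf 1$ has a color of its own. Otherwise, let $h\le h'$ be the positions of the first digits of $y$ and $y'$ that differ from $\mathbf 1$. If $h=h'$, the points share an $h$-cell on which $F$ is a translation.

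If $h<h'$, then $h'\ge h+2$. In a coordinate where the digit $a_h$ of $y$ vanishes, the points differ by at least $\ell_{h-1}-\ell_{h+1}-\ell_h\ge\ell_{h-1}/4$. Their images share an $(h-1)$-cell, which has diameter $\ell_{h-1}$.

(b) Digits $i+1,\dots,i+r$ agree. If the $i$-cells differed, (K1) would give $\|y-y'\|\ge\ell_i-\ell_{i+r}\ge2^{-i-1}$. ∎

For $\Lambda\ge18d^2$, a monotone form of McShane's extension formula gives the maps

$$\phi_c(x)=\inf_{y\in K_c}\big[\iota(Fy)+\Lambda e(x,y)\mathbf 1\big],\qquad x\in\mathbb R^n.$$

They are nonnegative, order preserving and $\Lambda$-Lipschitz.

**Lemma 5.** *Let $k_0$ be sufficiently large in terms of $d$ and $p$. There is $C>0$ such that, for all small $\eta>0$, every $T$-periodic sequence $(\xi_t,c_t)$ with*

$$\xi_{t+1}\succ\phi_{c_t}(\xi_t)-\eta\mathbf 1$$

*has $T\ge\big(C\eta\ln^{2p}(1/\eta)\big)^{-d}$.*

*Proof.* For a finite nonempty $A\subset K$, put

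$$\sigma(A)=\sigma(\min\iota(A))=\max_{y\in A}\sum_iy^{(i)}-\sum_i\min_{y\in A}y^{(i)}.$$

This is translation invariant and satisfies $\operatorname{diam}A\le\sigma(A)\le d\operatorname{diam}A$.

*Step 1: the sequence follows the counter approximately.* For each $t$ and each coordinate $l$, choose $y_{t,l}\in K_{c_t}$, periodically in $t$, with

$$\xi_{t+1}^{(l)}\ge\iota(Fy_{t,l})^{(l)}+\Lambda e(\xi_t,y_{t,l})-\eta.$$

Put

$$A_t=\{y_{t,1},\dots,y_{t,n}\},\qquad e_t=\max_le(\xi_t,y_{t,l}),\qquad s_t=\sigma(\xi_t),\qquad\zeta=2d\eta.$$

We have $\xi_t-e_t\mathbf 1\preceq\min\iota(A_t)$. We also have $\xi_{t+1}\succeq\min\iota(FA_t)-\eta\mathbf 1$, with a surplus of at least $\Lambda e_t$ in one coordinate. Every coefficient of $\sigma$ is at most $-1$, so

$$0\le\sigma(A_t)\le s_t+2de_t,\qquad s_{t+1}\le\sigma(FA_t)-\Lambda e_t+\zeta. \tag{10}$$

Lemma 4(a) gives $\sigma(FA_t)\le4d\,\sigma(A_t)$. Consequently,

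$$s_{t+1}\le\begin{cases}4ds_t-10d^2e_t+\zeta&\text{always},\\ s_t+\zeta&\text{if }F\text{ is a translation on }A_t,\\ d\ell_k+\zeta&\text{if }A_t\text{ lies in a }k\text{-cell}.\end{cases} \tag{11}$$

Put $s=\max(0,\max_ts_t)$ and $\bar e=\max_te_t$. At a time with $e_t=\bar e$, (10) and (11) give

$$-2d\bar e\le s_{t+1}\le4ds-10d^2\bar e+\zeta.$$

Hence $2d\bar e\le s+\zeta$. The vector $\min\iota(FA_t)-(\eta+\bar e)\mathbf 1$ lies below $\iota(y)$ for every $y\in FA_t\cup A_{t+1}$. By (8),

$$\operatorname{diam}(FA_t\cup A_{t+1})\le4d(2s+\zeta)+s+2\zeta\le\Delta,\qquad\text{where }\Delta=9d(s+\zeta). \tag{12}$$

*Step 2: the declared digits force $\Delta$ to be small.* Each $A_t$ lies in a $k_0$-cell, so $s\le d\ell_{k_0}+\zeta$. Define $i$ by $2^{-i-2}\le\Delta<2^{-i-1}$, and put $j=\lfloor i/2\rfloor$. For large $k_0$ and small $\eta$, the index $i$ is so large that $\gamma_j>2^{-i-1}$ and $P_i\le2^{dj}$. This choice of $k_0$ does not depend on $\Lambda$.

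By (12), each $A_t$ lies in one $j$-cell, and these cells follow the cyclic order of $F$. Since $P_i$ divides $2^{dj}$, we have $A_t\subseteq\mathcal C_i$ once in every $P_i$ steps. At such a time, Lemma 4(b) and (11) give $s_{t+1}\le d\ell_{i+r}+\zeta$.

During the next $P_i-1$ steps, the last $j$-cell occurs at most once. Apply the first line of (11) at that step and the second line at the others. This gives

$$s\le4d(d\ell_{i+r}+P_i\zeta).$$

Since $\ell_{i+r}\le8\cdot2^{-r}\Delta$, we obtain

$$\Delta\le288d^3\,2^{-r}\Delta+45d^2P_i\zeta\le\tfrac12\Delta+45d^2P_i\zeta.$$

Also $\Delta\ge\eta$, so $i\le\log_2(1/\eta)$. Therefore $\Delta=O(\eta\ln^p(1/\eta))$.

*Step 3: the period.* Let $k$ be the largest integer with $2^{-k}\ge C'\eta\ln^{2p}(1/\eta)$. For a sufficiently large constant $C'$, (9) gives $\gamma_k>\Delta$. By (12) and (K2),

$$T\ge2^{dk}\ge\big(2C'\eta\ln^{2p}(1/\eta)\big)^{-d}.\qquad∎$$

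It remains to enter the color in unary, using two controls.

**Theorem 4.** *For every $n\ge2$ and $\beta>2$, there is a Lipschitz system (7) with $\mathcal U=\{0,1\}$ and a cube as its safe set that satisfies Assumptions 1–3 and has*

$$T(\varepsilon)\ge\big(\varepsilon\ln^\beta(1/\varepsilon)\big)^{-(n-1)}\qquad\text{for all sufficiently small }\varepsilon.$$

*Proof.* Choose $p$ with $2<2p<\beta$, and fix $k_0$ as in Lemma 5. Put

$$R=4q,\qquad\Lambda=18d^2+R,\qquad v=(4,0,\dots,0,-4),\qquad w^*=\mathbf 1.$$

Take the safe set $[-R,R]^n$ and the modes

$$\psi_0(x)=\max\big(x+v,(1-R)\mathbf 1\big),\qquad\psi_1(x)=\min_{0\le c<q}\phi_c(x-cv).$$

The system preserves $\{x\succeq-R\mathbf 1\}$.

Suppose that $x\preceq\iota(y)$ with $y\in K_c$. Apply mode $0$ exactly $c$ times, and then mode $1$. After $k\le c$ steps, the state lies below the safe point $\iota(y)+kv$. After mode $1$, it lies below $\phi_c(\iota(y))\preceq\iota(Fy)$. Repeating this verifies Assumption 3.

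Now take a periodic solution of (2) with $\varepsilon\le1/(q+2)$. Mode $0$ raises the first coordinate by at least $4-\varepsilon$, so mode $1$ occurs. Let $z$ and $z'$ be the states just after two consecutive uses of mode $1$, with $c$ uses of mode $0$ in between. Let $x$ be the state preceding $z'$. Then

$$z\succeq-\varepsilon\mathbf 1,\qquad x\succeq z+cv-c\varepsilon\mathbf 1.$$

We have $c\le q$, since $q+1$ uses of mode $0$ would take the first coordinate above $R$.

For a color $c'\ne c$, the vector $x-c'v$ has a coordinate of at least $4-(c+1)\varepsilon\ge3$. Since $\iota(K)\subseteq[0,2]^n$, this gives $\phi_{c'}(x-c'v)\succeq\Lambda\mathbf 1$. But $\psi_1(x)\preceq z'+\varepsilon\mathbf 1\prec\Lambda\mathbf 1$. Hence $c<q$ and $\psi_1(x)=\phi_c(x-cv)$.

Put $\xi=z-q\varepsilon\mathbf 1$ and $\xi'=z'-q\varepsilon\mathbf 1$. Then $\xi\preceq x-cv$, and so

$$\xi'\succeq\phi_c(\xi)-(q+1)\varepsilon\mathbf 1.$$

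Lemma 5 applies with $\eta=(q+2)\varepsilon$ and bounds from below the number of uses of mode $1$ in a period. Since $2p<\beta$, the constants are absorbed for small $\varepsilon$. ∎

**Remark 3.** In both examples, the lower bound applies to every safe periodic input. Under such an input of period $T$, the trajectory from the least state is safe and is nondecreasing along the times $0,T,2T,\dots$. By continuity and compactness of $\mathcal S$, its limit gives an s-sequence of length $T$.

**Remark 4.** For finite control sets, Theorem 2 rules out $\beta\le1$ and Theorem 4 attains every $\beta>2$. We have not settled the range $1<\beta\le2$. Our lower bounds also make no claim about narrower classes, such as switched linear systems or the traffic model of [1].
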